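# BERRY–ESSÉEN INEQUALITIES FOR NON-REVERSIBLE MARKOV PROCESSES: THE EXACT DEFECT IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Lezaud's Berry–Esséen inequality for time integrals of a bounded function can be improved for continuous-time Markov processes with a spectral gap (a Poincaré inequality). For distribution functions, the inequality holds without reversibility, and we find its asymptotically optimal constant for stationary processes. In total variation it fails in this class, by an amount which we compute. For stationary processes with gap at least $\lambda_1$, and centered functions bounded by $a$ with asymptotic variance $0<\sigma^2<2a^2/\lambda_1$, the worst distance to the Gaussian law at time $t$ tends to $2a^2/(2a^2+\lambda_1\sigma^2)$, even on finite state spaces. For a fixed stationary process, the largest possible limit, given the law of the function, is the sum of the squared masses of its atoms. The examples come from a singular time change which almost preserves the gap.

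**Mathematics Subject Classification.** 60F05, 60J25, 60J55.

**Keywords and phrases:** Markov process, Berry–Esséen, spectral gap, total variation, Riesz product.

## 1. INTRODUCTION

Consider a progressively measurable Markov process $(X_t)$ with invariant probability $\pi$. We assume that its semigroup $P_t$ is strongly continuous on $L^2(\pi)$, with generator $L$, and we write $\|\cdot\|$ for the $L^2(\pi)$-norm. The process has *spectral gap at least* $\lambda_1>0$ if
$$\|P_th\|\le e^{-\lambda_1t}\|h\|\qquad\text{whenever }\pi(h)=0,\ t\ge0.\tag{1.1}$$
This is equivalent to the Poincaré inequality $-\pi(hLh)\ge\lambda_1\mathrm{Var}_\pi(h)$ on the domain of $L$. On a finite set, it says that the gap of $(L+L^*)/2$ is at least $\lambda_1$.

Throughout, $f$ is real, $\pi(f)=0$, $0<\|f\|_\infty\le a$, and $S_t=\int_0^tf(X_s)\,ds$. Under (1.1), the asymptotic variance $\sigma_f^2=\lim t^{-1}\mathrm{Var}_\pi(S_t)$ lies in $(0,2a^2/\lambda_1]$; see (A.1). Let $\mathcal N$ be the standard Gaussian law, with distribution function $F$ and density $\varphi$. Put
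$$\varepsilon=\frac{a}{\lambda_1\sigma_f\sqrt t},\qquad \Delta_q(t)=\sup_x\Big|P_q\Big\{\frac{S_t}{\sigma_f\sqrt t}\le x\Big\}-F(x)\Big|,$$
where $q$ is the initial law. For reversible processes, Lezaud [9] (Th. 1.5) proved that
$$\Delta_q(t)\le26N_q\,\varepsilon+\frac{N_q}{\pi}e^{-\lambda_1t},\qquad N_q=\|dq/d\pi\|.\tag{1.2}$$
Apart from $N_q$, only the three numbers $a,\lambda_1,\sigma_f$ enter this bound. Our purpose is to find what these numbers guarantee when reversibility is dropped, both for half-lines and for arbitrary Borel sets. The second question concerns the total variation distance
$$d(t)=\sup_B\Big|P_\pi\Big\{\frac{S_t}{\sigma_f\sqrt t}\in B\Big\}-\mathcal N(B)\Big|.$$

For i.i.d. summands with finite variance, Prokhorov [12] showed that this distance either is always 1 or tends to 0. For finite jump processes, under an irreducibility condition on the sub-generators, Hervé and Ledoux (see [7]) proved that the law of the occupation times has an exponentially small singular part and a density converging at rate $t^{-1/2}$. Their constants depend on the generator.

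One might expect (1.2) to hold for $d(t)$, because in continuous time the gap excludes lattice behavior: the characteristic function of $S_t$ is exponentially small, uniformly away from the origin (Lemma A.1). Our main result shows that a defect remains, and gives its value.

**Theorem 1.1.** *(i) There is an absolute constant $C$ such that, under (1.1), for all $t>0$,*
$$d(t)\le\frac{2a^2}{2a^2+\lambda_1\sigma_f^2}+\frac{Ca}{\lambda_1\sigma_f\sqrt t}.\tag{1.3}$$
*(ii) Let $a,\lambda_1,t,\eta>0$ and $0<\sigma^2<2a^2/\lambda_1$. There are a finite-state Markov process with gap at least $\lambda_1$ and a centered function $f$, with $\|f\|_\infty\le a$ and $\sigma_f^2=\sigma^2$, such that*
$$d(t)\ge\frac{2a^2}{2a^2+\lambda_1\sigma^2}-\eta.$$

**Remark 1.2.** The first term of (1.3) is at least $1/2$. Hence no simulation time computed from $a,\lambda_1,\sigma$ as in (ii) can ensure $d(t)\le1/2$.

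The process in (ii) depends on $t$. For a single process, the answer is governed by the law $\nu$ of $f$ under $\pi$, through
$$\kappa(\nu)=\sum_{x\in\mathbb R}\nu(\{x\})^2.$$

**Theorem 1.3.** *(i) Under (1.1), $\limsup_{t\to\infty}d(t)\le\kappa(\nu)$. In particular, $d(t)\to0$ if $\nu$ has no atom.*

*(ii) Let $\nu\ne\delta_0$ be a centered law with compact support. There are a Markov process with gap at least 1 and a function $f$ with law $\nu$ such that $d(t)\ge\kappa(\nu)$ for all $t>0$, and thus $d(t)\to\kappa(\nu)$. The following can also be arranged.*

- *If $\nu$ has finite support, then for each $t$ the stationary law of $S_t$ gives mass at least $\kappa(\nu)$ to a set of Hausdorff dimension zero.*
- *If $\nu$ has infinite support and a function $\eta(t)\to0$ is prescribed, then $d(t)\ge\kappa(\nu)+\eta(t)$ for all large $t$.*

**Remark 1.4.** Prokhorov's dichotomy therefore breaks down: under (1.1), the possible limits of $d(t)$ are exactly the numbers in $[0,1)$. Our examples use a fast non-reversible drift, and we make no claim of sharpness among reversible processes. Unlike [9], we do not require $f$ to be in the domain of $L$. This makes no difference in Theorem 1.1(ii).

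We now turn to distribution functions. Berry–Esséen bounds for Markov chains go back to Nagaev's spectral method [11] and to Bolthausen [1], and explicit constants appear in Mann's thesis [10]. Ferré, Hervé and Ledoux [6] treat non-reversible processes under a weaker $L^2$ condition than (1.1). Their constants are not explicit, and their Edgeworth expansion assumes a non-lattice condition. Kloeckner [8], who points out the restriction of (1.2) to reversible processes, obtains explicit bounds from a gap in a Banach algebra, a setting which excludes $L^2$. The next result removes the restriction. It applies in particular to all the examples above.

**Theorem 1.5.** *Under (1.1), for all $t>0$ and all initial laws $q$ with a density in $L^2(\pi)$,*
$$\Delta_q(t)\le19N_q\,\varepsilon,\qquad\Delta_\pi(t)\le\frac{\varepsilon}{\sqrt{8\pi}}+C\varepsilon^2,$$
*where $C$ is absolute. The constant $1/\sqrt{8\pi}=0.199\ldots$ cannot be lowered, even for two-state processes.*

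The paper is arranged as follows. Section 2 proves Theorem 1.5. Section 3 obtains the upper bounds in total variation by sliding the interval of integration. Section 4 contains the main construction, and Section 5 derives the lower bounds from it. The estimates on the Feynman–Kac operator are proved in Appendix A.

By rescaling $f$ and time, we take $a=\lambda_1=1$ in the proofs. Then $\varepsilon=1/(\sigma_f\sqrt t)$ and $t\ge1/(2\varepsilon^2)$. Processes are stationary unless otherwise stated. We write $(h,k)=\pi(hk)$, without complex conjugation, and $T_t(u)=e^{t(L+iuf)}$ for real $u$. The Feynman–Kac formula reads
$$(\alpha,T_t(u)\beta)=E\big[\alpha(X_0)e^{iuS_t}\beta(X_t)\big].$$

## 2. BERRY–ESSÉEN BOUND FOR NON-REVERSIBLE MARKOV PROCESSES

Here we prove Theorem 1.5. As in [9, 10], we use Esséen's smoothing inequality ([5], XVI.3). Let $F_1$ be a distribution function, and let $F_2$ have bounded variation, a bounded derivative and limits 0 and 1. Then, for $W>0$,
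$$\|F_1-F_2\|_\infty\le\frac1\pi\int_{-W}^W\frac{|\widehat{dF_1}(\omega)-\widehat{dF_2}(\omega)|}{|\omega|}\,d\omega+\frac{24\|F_2'\|_\infty}{\pi W}.$$

Under $P_q$, the characteristic function of $\varepsilon S_t$ is $(dq/d\pi,T_t(\varepsilon\omega)\mathbf 1)$. Take $F_2=F$ and $W=1/(4\varepsilon)$. By (A.2),
$$\Delta_q(t)\le N_q\Big(5.1\sqrt{5/\pi}\;\varepsilon+\frac{1.05}\pi e^{-t/2}\Big)+\frac{96\,\varepsilon}{\pi\sqrt{2\pi}}.$$
Since $e^{-t/2}\le(2t)^{-1/2}\le\varepsilon$ and $N_q\ge1$, this is at most $(6.44+0.34+12.2)N_q\varepsilon\le19N_q\varepsilon$.

For the second bound we may assume $\varepsilon\le1$. Take $W=\varepsilon^{-2}$ and
$$F_2(x)=F(x)+b\varepsilon(1-x^2)\varphi(x),$$
where $b\in[-\frac12,\frac12]$ is defined in Appendix A. The transform of $dF_2$ is $e^{-\omega^2/2}(1+b\varepsilon(i\omega)^3)$. By (A.3) with $\alpha=\beta=\mathbf 1$, the range $|\omega|\le1/(4\varepsilon)$ contributes $O(\varepsilon^2+e^{-t/2})=O(\varepsilon^2)$. On the remaining range, both transforms are $O(e^{-c/\varepsilon^2})$, by Lemma A.1. As $\max|1-x^2|\varphi(x)=\varphi(0)$, we obtain
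$$\Big|\Delta_\pi(t)-\frac{|b|\,\varepsilon}{\sqrt{2\pi}}\Big|\le C\varepsilon^2.\tag{2.1}$$
This gives the bound. The following example gives its optimality.

**Example 2.1** (Two states). Let $0<v<1$, let $f$ take the values $1$ and $-v$ with probabilities $v/(1+v)$ and $1/(1+v)$, and let $Lh=\pi(h)-h$. In the notation of Appendix A, $g=g^*=f$ and $\sigma_f^2=2v$. Hence $b=\pi(f^3)/(2v)=(1-v)/2$. It remains to let $t\to\infty$ in (2.1), and then $v\to0$.

## 3. UPPER BOUNDS IN TOTAL VARIATION

In this section we prove part (i) of Theorems 1.1 and 1.3. Both proofs use
$$S^{(r)}=S_{t+r}-S_r.$$
This variable has the law of $S_t$ for each $r$. As a function of $r$ it is 2-Lipschitz, with derivative $D^{(r)}=f(X_{t+r})-f(X_r)$ almost everywhere. Obtaining densities from a family of transformations of the path is the idea of the stratification method [2].

**Lemma 3.1.** *Assume $\varepsilon\le1/2$. Let $V,V'$ be independent copies of $S_\varepsilon/\varepsilon$, and let $G=\frac12E|V-V'|$. Then $d(t)\le1-G+C\varepsilon$, with $C$ absolute.*

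*Proof.* Note that $t\ge2$. Put $U=S_\varepsilon$, $U'=S_{t+\varepsilon}-S_t$ and $\Sigma=S_t-S_\varepsilon$. For bounded continuous $\chi\ge0$,
$$\Big|\int_{\Sigma+U}^{\Sigma+U'}\chi(x)\,dx\Big|=\Big|\int_0^\varepsilon\chi(S^{(r)})D^{(r)}dr\Big|\le2\int_0^\varepsilon\chi(S^{(r)})\,dr.$$
Taking expectations, we see that the law of $S_t$ dominates the measure with density
$$p(x)=\frac1{2\varepsilon}P\{x\text{ lies between }\Sigma+U\text{ and }\Sigma+U'\}.$$
Clearly $|\hat p(u)|\le1/(\varepsilon|u|)$.

Let $t'=t-\varepsilon$ and $\varepsilon'=1/(\sigma_f\sqrt{t'})\in[\varepsilon,2\varepsilon]$. Define $\alpha_y(X_\varepsilon)=P\{U\le y\mid X_\varepsilon\}$ and $\beta_y(X_t)=P\{U'\le y\mid X_t\}$. The Markov property gives
$$\hat p(u)=\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}e^{iuy}\Big[(\alpha_y,T_{t'}(u)(1-\beta_y))+(1-\alpha_y,T_{t'}(u)\beta_y)\Big]dy.$$
Here $\pi(\alpha_y)=\pi(\beta_y)=P\{U\le y\}$, and $\varepsilon^{-1}\int P\{U\le y\}P\{U>y\}\,dy=G$.

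Set $u=\varepsilon'\omega$, so that $e^{iuy}=1+O(\varepsilon^2|\omega|)$. For $|u|\le1/4$, (A.3) yields
$$\hat p(\varepsilon'\omega)=e^{-\omega^2/2}\big(G+\varepsilon'c_1i\omega+\varepsilon'c_3(i\omega)^3\big)+O\big(\varepsilon^2(1+\omega^6)e^{-\omega^2/5}+e^{-t'/2}\big),$$
where $c_1,c_3$ are real and bounded by an absolute constant. For $|u|>1/4$, Lemma A.1 gives
$$|\hat p(\varepsilon'\omega)|\le\min\big(10e^{-c/\varepsilon^2},\ \varepsilon^{-2}|\omega|^{-1}\big).$$
By Plancherel's theorem, the rescaled density $\tilde p(x)=p(x/\varepsilon')/\varepsilon'$ therefore satisfies
$$\tilde p=\big(G+\varepsilon'c_1x+\varepsilon'c_3(x^3-3x)\big)\varphi+\zeta,\qquad\|\zeta\|_{L^2(\mathbb R)}\le C\varepsilon^2.$$
Since $\tilde p\ge0$ and $G\le1$, we have $(G\varphi-\tilde p)_+\le\varphi$. Hence
$$(G\varphi-\tilde p)_+\le C\varepsilon(1+|x|^3)\varphi+\sqrt{\varphi|\zeta|}.$$
By Hölder's inequality, the right side has integral $O(\varepsilon)$. Thus, for every Borel set $B$,
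$$\mathcal N(B)-P\{\varepsilon'S_t\in B\}\le\int_B(\varphi-\tilde p)\le1-G+C\varepsilon.$$
Passing to complements bounds the absolute value. Finally, replacing $\varepsilon'$ by $\varepsilon$ changes the distance by $O(\varepsilon/t)$. $\square$

**Lemma 3.2.** *Let $V,V'$ be i.i.d. and centered, with values in $[-1,1]$ and variance $w>0$. Then $\frac12E|V-V'|\ge w/(1+w)$.*

*Proof.* On $[-1,1]^2$ we have $|x-y|\le1-xy$. Therefore
$$E|V-V'|^3\le E[(V-V')^2(1-VV')]=2w+2w^2.$$
By the Cauchy–Schwarz inequality, $4w^2\le E|V-V'|\cdot E|V-V'|^3$. $\square$

*Proof of Theorem 1.1(i).* We may assume $\varepsilon\le1/2$. Let $w$ be the variance of $S_\varepsilon/\varepsilon$, and let $U_k=S_{(k+1)\varepsilon}-S_{k\varepsilon}$. For $k\ge1$, the Markov property and (1.1) give $|EU_0U_k|\le e^{-(k-1)\varepsilon}\varepsilon^2w$. Consequently,
$$\sigma_f^2\varepsilon=EU_0^2+2\sum_{k\ge1}EU_0U_k\le\varepsilon^2w\Big(1+\frac2{1-e^{-\varepsilon}}\Big)\le\varepsilon w(2+3\varepsilon).$$
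By Lemma 3.2,
$$1-G\le\frac1{1+w}\le\frac2{2+\sigma_f^2}+\frac32\varepsilon,$$
and Lemma 3.1 concludes. $\square$

*Proof of Theorem 1.3(i).* Fix $n\ge1$, and write $1-(1-x^2/4)^n=xQ(x)$, where $Q$ is a polynomial. With $D=D^{(0)}$, define
$$\mu_t(B)=E[DQ(D);\,S_t\in B].$$
Since $|D|\le2$, this is a positive measure dominated by the law of $S_t$.

We first show that $\mu_t$ is continuous under translations, uniformly in $t$. Let $\psi$ be bounded, with a bounded continuous derivative. Multiply the identity
$$\psi(S^{(\delta)})-\psi(S^{(0)})=\int_0^\delta D^{(r)}\psi'(S^{(r)})\,dr$$
by $Q(D^{(\delta)})$ and take expectations. By stationarity, the right side becomes $\int_0^\delta E[Q(D^{(\delta-r)})D\psi'(S_t)]\,dr$. Since $Q$ is Lipschitz on $[-2,2]$,
$$|\mu_t(\psi')|\le C_n\Big(\frac{\|\psi\|_\infty}\delta+\|\psi'\|_\infty\sup_{r\le\delta}E|f(X_r)-f(X_0)|\Big).$$
The supremum tends to 0 with $\delta$, by strong continuity. Choose $\psi(x)=\int_x^{x+h}\chi$, with $\chi$ continuous and $|\chi|\le1$. It follows that $\sup_t\|\mu_t*\delta_h-\mu_t\|_{TV}\to0$ as $h\to0$. Hence, if $\gamma_h$ is the centered Gaussian law of variance $h^2$,
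$$\lim_{h\to0}\ \sup_t\|\mu_t*\gamma_h-\mu_t\|_{TV}=0.\tag{3.1}$$

Next, $DQ(D)$ is a finite sum $\sum_j\alpha_j(X_0)\beta_j(X_t)$, with bounded $\alpha_j,\beta_j$ independent of $t$. Put
$$M_n=\sum_j\pi(\alpha_j)\pi(\beta_j)=\iint\Big(1-\big(1-\tfrac14(x-y)^2\big)^n\Big)\nu(dx)\nu(dy).$$
Fix $h>0$ and let $t\to\infty$. Then $\hat\mu_t(\varepsilon\omega)e^{-h^2\varepsilon^2\omega^2/2}$ tends to $M_ne^{-\omega^2/2}$ in $L^1(d\omega)$. Indeed, (A.3) handles the range $|\varepsilon\omega|\le1/4$, and by Lemma A.1 the rest contributes at most $C_ne^{-c/\varepsilon^2}/(h\varepsilon)$.

The image of $\mu_t*\gamma_h$ under $x\mapsto\varepsilon x$ thus has a density converging uniformly to $M_n\varphi$. Its mass tends to $M_n$, so the convergence holds in $L^1$ by Scheffé's lemma. By (3.1), the image of $\mu_t$ also tends to $M_n\mathcal N$ in total variation. Hence $\limsup d(t)\le1-M_n$, and $1-M_n\to\kappa(\nu)$ as $n\to\infty$. $\square$

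## 4. A SINGULAR TIME CHANGE WHICH ALMOST PRESERVES THE SPECTRAL GAP

We shall make a finite-state process jump only at moments when infinitely many rapidly turning clocks point close to zero. The time change is a variant of the classical Riesz products ([14], V.7), built from Fejér kernels.

The difficulty is to keep the gap. The jumps take place on a negligible set of clock configurations, and the rotation which carries the process to that set contributes nothing to the Dirichlet form. We therefore reset a random half of the clocks at Poisson times. A reset moves the process directly to the set where jumps occur, which restores the Poincaré inequality. Yet infinitely many clocks escape all the resets in any bounded time interval.

### 4.1. The clocks

Let $\mathbb T=\mathbb R/\mathbb Z$, let $|x|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$, and let $m$ be the Haar measure of $\mathbb T^{\mathbb N}$. Its characters are $e_k(\theta)=e^{2\pi ik\cdot\theta}$, with $k$ finitely supported.

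Fix $\Lambda\ge2$. We choose integer speeds $\ell_n\ge2^n$ inductively, and put $d_n=\ell_n^{\,n}$ and
$$\mathcal K_n=\{k=(k_1,\dots,k_n,0,\dots):\ |k_j|\le2d_j\text{ for all }j,\ k_n\ne0\}.$$
If $\ell_n\ge4\sum_{j<n}d_j\ell_j$, then $|k\cdot\ell|\ge|k_n|\ell_n/2$ on $\mathcal K_n$. So, taking $\ell_n$ large enough, we ensure that
$$\sum_{k\in\mathcal K_n}\frac1{|k\cdot\ell|}\le\frac{4(1+\log(2\ell_n^{\,n}))}{\ell_n}\prod_{j<n}(4d_j+1)\le\frac{4^{-n}}{\Lambda^2}.\tag{4.1}$$

The Fejér kernel
$$J_n(x)=\frac1{d_n}\Big(\frac{\sin\pi d_nx}{\sin\pi x}\Big)^2=\sum_{|j|<d_n}\Big(1-\frac{|j|}{d_n}\Big)e^{2\pi ijx}$$
is a probability density on $\mathbb T$, and
$$\frac{J_n(x)}{d_n}\le\min\Big(1,\frac1{(2d_n|x|_{\mathbb T})^2}\Big),\qquad\int J_n^2\ge\frac{2d_n}3.\tag{4.2}$$

The process $\Theta_t=(\Theta_{t,n})_{n\ge1}$ moves on $\mathbb T^{\mathbb N}$ with velocity $\ell$. At the jump times of a Poisson process $N(t)$ of rate $\Lambda$, each coordinate $n$ is, independently and with probability $1/2$, redrawn from the density $J_n$. Let $K$ be the kernel of this reset. Under $mK$, the first $n$ coordinates have density
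$$R_n(\theta)=\prod_{j\le n}\frac{1+J_j(\theta_j)}2,\qquad R_0=1.$$
Since $\Theta$ is a Feller process on a compact metrizable space, it has an invariant probability $\varpi$.

**Lemma 4.1.** *The measure $\varpi$ has a density with respect to $m$, with values in $[1-\Lambda^{-1},1+\Lambda^{-1}]$.*

*Proof.* Invariance gives
$$(\Lambda-2\pi i\,k\cdot\ell)\,\varpi(e_k)=\Lambda\,\varpi(Ke_k),\qquad Ke_k(\theta)=\prod_j\frac{e^{2\pi ik_j\theta_j}+\hat J_j(k_j)}2.$$
Fix $j$, and let $c=\sup\{|\varpi(e_k)|:|k_j|\ge d_j\}$. For such $k$ we have $\hat J_j(k_j)=0$. So $Ke_k$ is a combination of characters with the same $k_j$, whose coefficients are nonnegative and sum to at most $1/2$. Thus $c\le c/2$, that is, $c=0$.

Every remaining $k\ne0$ belongs to some $\mathcal K_n$ and satisfies $|\varpi(e_k)|\le\Lambda/|k\cdot\ell|$. By (4.1), $\sum_{k\ne0}|\varpi(e_k)|\le\Lambda^{-1}$. $\square$

Call a trigonometric polynomial *of level $n$* if its spectrum lies in $\mathcal K_n$ and its coefficients have modulus at most 1. For such a polynomial $h$, integration between consecutive resets and (4.1) give
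$$\Big|\int_Ih(\Theta_s)\,ds\Big|\le(1+N(t))\,4^{-n}\quad\text{for every interval }I\subset[0,t].\tag{4.3}$$
Let $A^n_t=\int_0^tR_n(\Theta_s)\,ds$. We identify increasing functions with their Stieltjes measures.

**Lemma 4.2.** *The functions $A^n$ converge locally uniformly to a continuous, strictly increasing additive functional $A$ of $\Theta$, and $EA_t\le(1+\Lambda^{-1})t$. For $t>0$ and $p\ge1$, almost surely, $A^{\otimes p}$-almost every $(s_1,\dots,s_p)\in[0,t]^p$ satisfies*
$$\max_i|\ell_n(s_i-s_1)|_{\mathbb T}\le4/d_n\quad\text{for infinitely many }n.\tag{4.4}$$

*Proof.* Here the implied constants may depend on $N(t)$. The polynomial $R_n-R_{n-1}$ is of level $n$. So (4.3) gives the convergence, with $A(I)=A^n(I)+O(4^{-n})$ for intervals $I\subset[0,t]$. Since $A^n(I)\ge2^{-n}|I|$, the limit is strictly increasing. Additivity passes to the limit. The bound on $EA_t$ follows from Lemma 4.1 and Fatou's lemma.

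Put $w_n(\theta)=J_n(\theta_n)/d_n$ and $c_n=\int J_n(1+J_n)/(2d_n)$. By (4.2), $1/3\le c_n\le1$. The polynomial $w_nR_n-c_nR_{n-1}$ is of level $n$, and $w_n(R_j-R_{j-1})$ is of level $j$ for $j>n$. Summing (4.3), we get
$$\int_Iw_n(\Theta_s)\,dA^j_s=c_nA^{n-1}(I)+O(4^{-n}),\quad\text{uniformly in }j\ge n.$$
The integrand is piecewise continuous and $A$ has no atom. Letting $j\to\infty$ therefore gives
$$\int_Iw_n(\Theta_s)\,dA_s=c_nA(I)+O(4^{-n}).$$
Outside the set $B_n=\{s:|\Theta_{s,n}|_{\mathbb T}\le2/d_n\}$, the integrand is at most $1/16$. Hence $\liminf_nA(I\cap B_n)\ge A(I)/4$. It follows that
$$\liminf_nA^{\otimes p}(\Gamma\cap B_n^p)\ge4^{-p}A^{\otimes p}(\Gamma)\tag{4.5}$$
for finite disjoint unions of boxes $\Gamma\subset[0,t]^p$. By approximation in measure, (4.5) holds for all Borel sets $\Gamma\subset[0,t]^p$.

Let $\mathcal I$ be the set of coordinates which are not redrawn during $[0,t]$. Given $N(t)$, each $n$ belongs to $\mathcal I$ independently with probability $2^{-N(t)}$, so $\mathcal I$ is almost surely infinite. By (4.5), for each $n_0$ the set
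$$[0,t]^p\setminus\bigcup_{n\in\mathcal I,\ n\ge n_0}B_n^p$$
is $A^{\otimes p}$-null. Almost every point thus lies in $B_n^p$ for infinitely many $n\in\mathcal I$. For these $n$ we have $\Theta_{s,n}=\Theta_{0,n}+\ell_ns$ on $[0,t]$, which gives (4.4). $\square$

### 4.2. The time-changed process

**Proposition 4.3.** *Let $Y$ be a finite-state Markov process, independent of $\Theta$, with invariant law $\pi_Y$ and gap at least $\lambda$. Then $X_t=(Y_{A_t},\Theta_t)$ is a Markov process with invariant law $\pi=\pi_Y\otimes\varpi$, and it has the following properties.*

*(a) Its gap is at least*
$$\lambda'=\frac{\Lambda-1}{\Lambda+1}\Big(\frac1\lambda+\frac4\Lambda\Big)^{-1}.\tag{4.6}$$

*(b) If $f$ depends only on the first component, then for each $t$ there is a Borel set $\mathcal Z$ of Hausdorff dimension zero such that $S_t\in\mathcal Z$ almost surely on the event $\{f(X_0)=f(X_t)\}$.*

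*Proof.* The Markov property follows from independence and the additivity of $A$. Invariance follows by conditioning on $\Theta$. The paths are right-continuous, so the semigroup is strongly continuous.

(a) Consider first the Markov process formed by $Y_{A^n_t}$ and the first $n$ clocks. We keep the notation $\pi,\varpi,m$ for the marginals. Its generator is
$$L_n=\ell\cdot\nabla+\Lambda(K-I)+R_n(\theta)L_Y.$$
This is a bounded perturbation of the generator of a translation group on $L^2(\pi_Y\otimes m)$. By Lemma 4.1, that space is $L^2(\pi)$ with an equivalent norm. So functions smooth in $\theta$ form a core. For real $h$ in this core, the identity $\pi(L_nh^2)=0$ gives
$$-\pi(hL_nh)=\int R_n(\theta)\,\mathcal E_Y(h(\cdot,\theta))\,\varpi(d\theta)+\frac\Lambda2\iint\big(h(y,\theta')-h(y,\theta)\big)^2K(\theta,d\theta')\,d\pi,$$
where $\mathcal E_Y$ is the Dirichlet form of $Y$.

Both integrands are nonnegative, so we may replace $\varpi$ by $m$ at the cost of a factor $1-\Lambda^{-1}$. Write $h=\bar h(\theta)+h_0(y,\theta)$, where $\bar h$ is the mean in $y$. Let $(y,\theta,\theta')$ have law $\pi_Y(dy)m(d\theta)K(\theta,d\theta')$. The density of $\theta'$ is exactly $R_n$. Therefore
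$$\frac{-\pi(hL_nh)}{1-\Lambda^{-1}}\ge\lambda Eh_0(y,\theta')^2+\frac\Lambda2E\big(h_0(y,\theta')-h_0(y,\theta)\big)^2+\frac\Lambda2E\big(\bar h(\theta')-\bar h(\theta)\big)^2.$$
By the Cauchy–Schwarz inequality, the first two terms sum to at least $(1/\lambda+2/\Lambda)^{-1}Eh_0(y,\theta)^2$.

For the third term, let $\mathcal R$ be the set of redrawn coordinates. Given $\mathcal R$ and $\theta'$, the coordinates $(\theta_j)_{j\in\mathcal R}$ are independent and uniform, and the others are known. Hence
$$E\big(\bar h(\theta')-\bar h(\theta)\big)^2\ge E\,\mathrm{Var}\big(\bar h(\theta)\mid\mathcal R,\theta'\big)=\sum_k|m(\bar he_k)|^2P\{\mathcal R\cap\operatorname{supp}k\ne\emptyset\}\ge\tfrac12\mathrm{Var}_m(\bar h).$$
Finally,
$$Eh_0(y,\theta)^2+\mathrm{Var}_m(\bar h)=\mathrm{Var}_{\pi_Y\otimes m}(h)\ge(1+\Lambda^{-1})^{-1}\mathrm{Var}_\pi(h).$$
So $L_n$ has gap at least $\lambda'$, for every $n$.

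Now let $h_1,h_2$ be centered continuous functions of finitely many coordinates. For large $n$,
$$\big|E[h_1(X_0)h_2(Y_{A^n_t},\Theta_t)]\big|\le e^{-\lambda't}\|h_1\|\|h_2\|.$$
Almost surely $Y$ does not jump at the independent time $A_t$, so we may let $n\to\infty$. By density, (a) follows.

(b) Realize the jumps of $Y$ as a subset of a Poisson process of some rate $r$. Given $\Theta$, the preimages under $A$ of these Poisson points form a Poisson process of intensity $r\,dA$. Let $\tau_1<\dots<\tau_p$ be those in $[0,t]$. Given $\Theta$ and $p\ge1$, their law is absolutely continuous with respect to $A^{\otimes p}$. So they satisfy (4.4) almost surely.

Let $x_0,\dots,x_p$ be the successive values of $f(X_s)$. Then
$$S_t=x_pt+\sum_{i=1}^p(x_{i-1}-x_i)\tau_i.$$
If $x_0=x_p$, the coefficients in the sum add up to zero, and we may replace $\tau_i$ by $\tau_i-\tau_1$. For infinitely many $n$, all these differences are within $4\ell_n^{-n-1}$ of $\ell_n^{-1}\mathbb Z$.

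For fixed $p$ and $x_0,\dots,x_p$, it follows that $S_t\in\limsup_nZ_n$, where $Z_n$ is a deterministic union of $O(\ell_n^p)$ intervals of length $O(\ell_n^{-n})$. Since $\sum_n\ell_n^{p-\alpha n}<\infty$ for every $\alpha>0$, this set has dimension zero. We take for $\mathcal Z$ the union of these countably many sets, together with the points $x_0t$ which arise when $p=0$. $\square$

## 5. LOWER BOUNDS FOR FINITE-STATE AND GENERAL MARKOV PROCESSES

This section proves part (ii) of Theorems 1.1 and 1.3. We shall use repeatedly that the total variation distance is lower semicontinuous under weak convergence.

Both proofs apply the time change to a process with several time scales. Let $\mu$ be a probability on $\{0,1\}^{\mathbb N}$, and let $\Pi_j$ be the conditional expectation given the first $j$ digits. Take independent Poisson processes of rates $r_0,r_1,\ldots>0$. At each point of the $j$-th one, keep the first $j$ digits and redraw the others from their conditional law. Each digit is redrawn finitely often in bounded time, so this defines a Markov process $Y$, digit by digit.

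The first $j$ digits form a reversible finite-state process $Y^j$. Its generator is $\sum_{i<j}r_i(\Pi_i-I)$ and its gap is at least $r_0$. By Proposition 4.3 applied to each $Y^j$, and by density, $X_t=(Y_{A_t},\Theta_t)$ has gap at least the number $\lambda'$ of (4.6) with $\lambda=r_0$.

**Lemma 5.1.** *Let $f$ be a centered function of the digits, with $|f|\le1$, and let $f_j=\Pi_jf$, where $j\ge1$. Fix $\Theta$ and $r_0,\dots,r_{j-1}$. As $r_j\to\infty$, uniformly in the later rates,*
$$\sigma_f\to\sigma_{f_j}\qquad\text{and}\qquad\sup_{t>0}t^{-1}E\big(S_t(f)-S_t(f_j)\big)^2\to0.$$

*Proof.* Let $h=f-f_j$. The projections $\Pi_i$ commute and $\Pi_jh=0$, so the semigroup $Q_s$ of $Y$ satisfies $\|Q_sh\|\le e^{-r_js}$. Conditioning on $\Theta$ gives $|Eh(X_0)h(X_s)|\le Ee^{-r_jA_s}$. Therefore
$$t^{-1}ES_t(h)^2\le2\int_0^\infty\min\big(e^{-\lambda's},Ee^{-r_jA_s}\big)\,ds.$$
The right side tends to 0, because $A_s>0$ for $s>0$. It also bounds $\sigma_h^2$, and $|\sigma_f-\sigma_{f_j}|\le\sigma_h$. $\square$

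**Lemma 5.2.** *Let $X$ be a process on a compact metrizable space, with gap at least $\lambda'>1$, and let $f$ take finitely many values. Fix $t$. There is a sequence of finite-state processes with gap at least 1, carrying functions with the same law as $f$, along which the asymptotic variance tends to $\sigma_f^2$ and the integral up to time $t$ tends in law to $S_t$.*

*Proof.* Take increasing finite partitions which generate the Borel $\sigma$-field and make $f$ measurable. Let $E_n$ be the corresponding conditional expectations. Put
$$L_\delta=(P_\delta-I)/\delta,\qquad L_{\delta,n}=E_nL_\delta E_n.$$
On the range of $E_n$, the operator $L_{\delta,n}$ generates a Markov process on the cells of positive measure, with invariant law induced by $\pi$. Its gap is at least $(1-e^{-\lambda'\delta})/\delta$, which exceeds 1 for small $\delta$.

We have $L_{\delta,n}\to L_\delta$ strongly as $n\to\infty$, and $L_\delta\to L$ on the domain of $L$ as $\delta\to0$. By the Trotter–Kato theorem ([4], Ch. 1, Th. 6.1), convergence of generators of contraction semigroups on the domain of the limit generator implies strong convergence of the semigroups. Hence $e^{s(L_{\delta,n}+iuf)}\to T_s(u)$ strongly in the iterated limit, for all $s$ and $u$.

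This gives the convergence of the characteristic functions. With $u=0$ it gives that of the covariances, which are dominated by $\|f\|^2e^{-s}$. So the asymptotic variances converge too, and it remains to extract a diagonal sequence. $\square$

*Proof of Theorem 1.1(ii).* Here $\sigma^2<2$. Fix $v\in(\sigma^2/2,1)$ and $\delta>0$. Let $\mu$ be carried by three sequences, identified by their first two digits:

| state | $\mu$ | $f$ | $f_1$ |
|---|---|---|---|
| $00$ | $v/(1+v)$ | $1$ | $1$ |
| $10$ | $(1-v)/(2+2v)$ | $1$ | $-v$ |
| $11$ | $1/2$ | $-1$ | $-v$ |

Then $\mu(f)=0$ and $\mu(f_1^2)=v$. By Jensen's inequality and Lemma 4.2,
$$\sigma_{f_1}^2=2v\int_0^\infty Ee^{-r_0A_s}ds\ge\frac{2v}{r_0(1+\Lambda^{-1})}.$$
Choose $r_0\in(1,2v/\sigma^2)$, and then $\Lambda$ so large that $\lambda'>1$ and $\sigma_{f_1}>\sigma$. Consider the events
$$\mathcal A_1=\{f_1(X_0)=f_1(X_t)\},\qquad\mathcal A_2=\{f(X_0)=f(X_t)\}.$$

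The joint law of $S_t(f_1)$ and $\mathcal A_1$ does not depend on $r_1$. By Proposition 4.3(b) and inner regularity, there is a compact Lebesgue-null set $\mathcal C$ with $P\{\mathcal A_1,\ S_t(f_1)\notin\mathcal C\}\le\delta$. Let $O$ be an open neighborhood of $\mathcal C$ of measure at most $\delta\sigma\sqrt t$. By Lemma 5.1, we can fix $r_1$ so large that $\sigma_f>\sigma$ and
$$P\{\mathcal A_1,\ S_t(f)\notin O\}\le2\delta.$$
For this value of $r_1$, Proposition 4.3(b) gives a null set $\mathcal Z$ which contains $S_t(f)$ almost surely on $\mathcal A_2$.

Both events fail only if $\{Y_0,Y_{A_t}\}=\{00,11\}$. This requires a complete redraw, after which the state is independent of $Y_0$. Its probability is therefore at most $2\mu(00)\mu(11)=v/(1+v)$.

Thus $O\cup\mathcal Z$ has probability at least $1/(1+v)-2\delta$ under the law of $S_t(f)$. It has probability at most $\delta$ under the centered Gaussian law of variance $\sigma_f^2t$. Hence
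$$d(t)\ge\frac1{1+v}-3\delta.$$
By Lemma 5.2 and lower semicontinuity, there is a finite-state process with gap at least 1, with $|f|=1$ and $\sigma_f>\sigma$, for which $d(t)\ge1/(1+v)-4\delta$. Multiplying $f$ by $\sigma/\sigma_f<1$ gives the required variance and does not change $d(t)$. We conclude by taking $v$ close to $\sigma^2/2$ and $\delta$ small. $\square$

*Proof of Theorem 1.3(ii).* We may assume that $\nu$ is carried by $[-1,1]$. Write $\kappa=\kappa(\nu)$. Take $r_0=2$ and $\Lambda=16$, so that $\lambda'>1$.

Suppose first that $\nu$ has finite support. Let $Y$ be redrawn from $\nu$ at rate $r_0$, and let $f(y)=y$. Then
$$P\{f(X_0)=f(X_t)\}=\kappa+(1-\kappa)Ee^{-r_0A_t}\ge\kappa,$$
and Proposition 4.3 gives the result.

Suppose now that the support is infinite. Let $f(y)=-1+2\sum_i2^{-i}y_i$. Choose measurably one preimage under $f$ of each point of $[-1,1]$, and let $\mu$ be the image of $\nu$ under this choice. Then $f$ has law $\nu$. Since the first digit separates the positive values of $f$ from the negative ones, $f_j\ne0$ for all $j\ge1$, and so $\sigma_{f_j}>0$.

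Let $\kappa_j=\sum_B\mu(B)^2$, where $B$ runs over the cylinders of length $j$. At least one of these cylinders carries a part of $\mu$ which is not a point mass, so $\kappa_j>\kappa$. As $Q_s$ is a nonnegative selfadjoint operator fixing the constants,
$$P\{Y^j_0=Y^j_s\}=\sum_B\mu(1_BQ_s1_B)\ge\kappa_j.$$
By Proposition 4.3(b), the law of $S_t(f_j)$ has singular mass at least $\kappa_j$, for every $t$.

Choose $1\le t_1<t_2<\cdots\to\infty$ such that $\eta(t)\le(\kappa_{j+1}-\kappa)/2$ for $t\ge t_j$. Given $r_0,\dots,r_{j-1}$, we claim that $r_j$ can be chosen so that, whatever the later rates,
$$d(t)\ge\frac{\kappa+\kappa_j}2\qquad\text{for all }t\in[1/j,t_j].\tag{5.1}$$
Otherwise (5.1) would fail along a sequence of choices of rates with $r_j\to\infty$, at times converging to some $t\in[1/j,t_j]$. By Lemma 5.1, the normalized integrals would converge in law to $S_t(f_j)/(\sigma_{f_j}\sqrt t)$. The distance of this limit from $\mathcal N$ is at least $\kappa_j$, which contradicts lower semicontinuity.

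Choose the rates inductively in this way. Then (5.1) gives $d(t)\ge\kappa$ for all $t>0$. Applied with $j+1$, it gives $d(t)\ge\kappa+\eta(t)$ on each interval $[t_j,t_{j+1}]$. $\square$

## APPENDIX A. PERTURBATION ESTIMATES FOR THE FEYNMAN–KAC OPERATOR

We keep $a=\lambda_1=1$. Let $H_0$ be the space of complex centered functions in $L^2(\pi)$. On $H_0$, define
$$Mh=fh-\pi(fh),\qquad Z=\int_0^\infty P_t\,dt.$$
Both operators have norm at most 1, $M$ is selfadjoint, and $Z=(-L)^{-1}$. Put $g=Zf$, $g^*=Z^*f$ and
$$\rho_0=(f,g)=(f,g^*)=\sigma_f^2/2.$$
The Poincaré inequality holds for $L^*$ as well as for $L$. Applied to $g$ and $g^*$, it gives
$$0<\max(\|g\|^2,\|g^*\|^2)\le\rho_0\le1.\tag{A.1}$$
In particular, $b=\pi(fgg^*)/\sigma_f^2$ satisfies $|b|\le1/2$. In place of the perturbation series used in [9], both lemmas below use the standard Schur complement reduction to the constants.

### A.1. Decay at all frequencies

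We use Wei's form of the Gearhart–Prüss theorem ([13], Th. 1.3), which was applied to relaxation times of Markov processes in [3]. If $-H$ generates a contraction semigroup on a complex Hilbert space, then
$$\|e^{-tH}\|\le e^{\pi/2-t\Psi},\qquad\Psi=\inf\{\|(H-is)h\|:\ s\in\mathbb R,\ h\in D(H),\ \|h\|=1\}.$$

**Lemma A.1.** *For all real $u$ and all $t\ge0$,*
$$\|T_t(u)\|\le5\exp\big(-\sigma_f^2t\min(u^2,1)/33\big).$$

*Proof.* Let $\|h\|=1$ and $k=(-L-iuf-is)h$. It is enough to prove that $\|k\|\ge\sigma_f^2\min(u^2,1)/33$, and we may assume $\|k\|\le1/2$.

Split $h=h_0+h_1$ and $k=k_0+k_1$ into constant and centered parts. The Poincaré inequality gives $\|h_1\|^2\le\operatorname{Re}(k,\bar h)\le1/2$, so $|h_0|^2\ge1/2$. Let $B=-L-iuM-is$ on $H_0$. Since $\|e^{-tB}\|\le e^{-t}$, this operator is invertible. We have
$$k_0=-ish_0-iu(f,h_1),\qquad k_1=Bh_1-iuh_0f.$$
The first equation shows that $|s|\le1+|u|$.

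Put $\psi=B^{-1}f$, $\psi^*=(-L^*-iuM-is)^{-1}f$ and $\rho=(f,\psi)=(f,\psi^*)$. By the Poincaré inequality, $\|\psi\|^2$ and $\|\psi^*\|^2$ are at most $\operatorname{Re}\rho$. Pairing $B\psi=f$ with $g^*$ gives
$$\rho-\rho_0=i\big((uM+s)\psi,g^*\big).$$
By (A.1), $(\operatorname{Re}\rho-\rho_0)^2\le(1+2|u|)^2\rho_0\operatorname{Re}\rho$. Hence $\rho_0\le(2+(1+2|u|)^2)\operatorname{Re}\rho$, and
$$x:=u^2\operatorname{Re}\rho\ \ge\ x_0:=\rho_0\min(u^2,1)/11.$$

Eliminating $h_1$ from the two equations, we find
$$(u^2\rho-is)h_0=k_0+iu(\psi^*,k_1).$$
Thus $x/\sqrt2\le|k_0|+\sqrt x\,\|k_1\|\le\sqrt{1+x}\,\|k\|$. Since $x/\sqrt{1+x}$ is increasing and $x_0\le1/11$, we get $\|k\|\ge2x_0/3$, as required. $\square$

### A.2. Expansion at low frequencies

**Lemma A.2.** *Let $u=\varepsilon\omega$, with $|u|\le1/4$. If $\alpha\in L^2(\pi)$ and $\pi(\alpha)=1$, then*
$$\big|(\alpha,T_t(u)\mathbf 1)-e^{-\omega^2/2}\big|\le\|\alpha\|\,\varepsilon|\omega|\Big((1.2\,\omega^2+2.1)e^{-\omega^2/5}+2.1e^{-t/2}\Big).\tag{A.2}$$
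*For any $\alpha,\beta$ of norm at most 1,*
$$\begin{aligned}(\alpha,T_t(u)\beta)={}&e^{-\omega^2/2}\Big[\pi(\alpha)\pi(\beta)\big(1+b\varepsilon(i\omega)^3\big)+i\varepsilon\omega\big(\pi(\beta)(\alpha,g)+\pi(\alpha)(\beta,g^*)\big)\Big]\\&+O\big(\varepsilon^2(\omega^2+\omega^6)e^{-\omega^2/5}+e^{-t/2}\big),\end{aligned}\tag{A.3}$$
*with an absolute implied constant. When $\beta=\mathbf 1$, the term $e^{-t/2}$ in (A.3) may be replaced by $|u|e^{-t/2}$.*

*Proof.* For complex $|z|\le1/4$, set $V=iuM-z$ and
$$\psi=(I-ZV)^{-1}g,\qquad\psi^*=(I-Z^*V)^{-1}g^*.$$
Thus $(-L-V)\psi=f=(-L^*-V)\psi^*$. The function
$$\rho(z)=(f,\psi)=(f,\psi^*)=\rho_0+(V\psi,g^*)$$
is analytic, and $|\rho(z)|\le2$ by (A.1). By Rouché's theorem, the equation $z=-u^2\rho(z)$ has a solution in the disc. We fix this $z$.

Then $|z|\le2u^2$, so $\|V\|\le\frac32|u|\le\frac38$. It follows that
$$\|\psi\|,\|\psi^*\|\le\tfrac85\sqrt{\rho_0},\qquad\|\psi-g\|,\|\psi^*-g^*\|\le\tfrac{12}5|u|\sqrt{\rho_0}.$$
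As $tz=-\omega^2\rho(z)/(2\rho_0)$, we obtain
$$\Big|tz+\frac{\omega^2}2\Big|\le1.2\,\varepsilon|\omega|^3\le0.3\,\omega^2,\qquad tz=-\frac{\omega^2}2+b\varepsilon(i\omega)^3+O(\varepsilon^2\omega^4).\tag{A.4}$$

Direct substitution shows that $\xi=\mathbf 1+iu\psi$ and $\xi^*=\mathbf 1+iu\psi^*$ are eigenvectors of $L+iuf$ and $L^*+iuf$ respectively, with eigenvalue $z$. So the hyperplane $\mathcal H=\{h:(h,\xi^*)=0\}$ is invariant under $T_t(u)$. For $h\in\mathcal H$ we have $|\pi(h)|\le\frac25\|h\|$, hence $\|h-\pi(h)\|^2\ge\frac12\|h\|^2$. The Poincaré inequality then gives $\|T_t(u)h\|\le e^{-t/2}\|h\|$ on $\mathcal H$.

Let $c=1/(\xi,\xi^*)=1/(1-u^2(\psi,\psi^*))$, so that $|c|\le25/21$. The function $h_\beta=\beta-c(\beta,\xi^*)\xi$ belongs to $\mathcal H$ and has norm $O(\|\beta\|)$. Moreover,
$$(\alpha,T_t(u)\beta)=e^{tz}c\,(\alpha,\xi)(\beta,\xi^*)+(\alpha,T_t(u)h_\beta).$$
Now $c=1+O(u^2)$, $\xi=\mathbf 1+iug+O(u^2)$ and $\xi^*=\mathbf 1+iug^*+O(u^2)$. With (A.4) and the inequality $|e^w-1-w|\le|w|^2e^{|w|}$, this proves (A.3).

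Finally, $h_{\mathbf 1}=-c\,(u^2(\psi,\psi^*)+iu\psi)$, so
$$\|h_{\mathbf 1}\|\le\tfrac{25}{21}\cdot\tfrac85|u|\sqrt{1+\tfrac4{25}}\le2.1|u|.$$
This gives the improved remainder for $\beta=\mathbf 1$. It also gives (A.2), because
$$T_t(u)\mathbf 1=e^{tz}(\mathbf 1-h_{\mathbf 1})+T_t(u)h_{\mathbf 1},$$
while (A.4) implies $|e^{tz}|\le e^{-\omega^2/5}$ and $|e^{tz}-e^{-\omega^2/2}|\le1.2\,\varepsilon|\omega|^3e^{-\omega^2/5}$. $\square$
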